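# On Encoding Monotone Weakest Sufficient Conditions of q-Horn Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

The weakest sufficient condition of an atom under a propositional theory is the negation of a result of forgetting. Forgetting preserves the Horn, renamable Horn and q-Horn fragments, but negation does not. We determine the cost of bringing the condition back into the q-Horn fragment with auxiliary atoms, in the case where the condition is monotone. For q-Horn theories of length $N$, the worst-case length is $N^{29/13}$ up to polylogarithmic factors, whereas $O(N^2)$ suffices for Horn and renamable Horn theories. The same exponent gives the worst-case size of monotone circuits for the transitive closure of the subgraphs of a fixed digraph with $N$ edges.

## 1 Introduction

Forgetting, introduced by Lin and Reiter [1], removes atoms from a knowledge base and keeps all consequences about the remaining ones. Lin [2] showed that a strongest necessary condition is a result of forgetting, and that a weakest sufficient condition (WSC) is the negation of one.

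Wang [3] studied these operations in the tractable fragments of propositional logic. He showed that resolution computes forgetting within the Horn, renamable Horn (ren-Horn) and q-Horn fragments, and that the three fragments have the same complexity for six reasoning problems. It follows that strongest necessary conditions stay in each fragment. He also observed that the WSC of a Horn theory need not be Horn expressible.

We ask how far the closure results extend to WSCs. Two points shape the question.

Firstly, a result of forgetting can have exponential CNF size [3]. We therefore allow auxiliary atoms, and look for an *encoding*: a short theory from which the WSC arises by forgetting. For strongest necessary conditions this costs nothing, since the given theory, with one atom fixed, is already an encoding.

Secondly, some WSCs have no q-Horn encoding at all (Example 1). We consider the monotone ones. These arise whenever the retained atoms occur only negatively, as hypotheses often do in abduction.

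For such conditions, forward chaining gives a quadratic encoding in the Horn and ren-Horn cases. In the q-Horn case, writing out every resolution step that Wang's algorithm might perform on the two-literal parts of the clauses gives a cubic encoding. We prove that the right exponent is $29/13$. Table 1 summarizes the results; $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

**Table 1: Worst-case length of a q-Horn encoding of a monotone WSC**

| Theory of length $N$ | Direct construction | This paper |
|---|---|---|
| Horn, ren-Horn | $O(N^2)$ | |
| q-Horn | $O(N^3)$ | $\tilde O(N^{29/13})$ and $\tilde\Omega(N^{29/13})$ |

In particular, this task separates q-Horn from the other two fragments. The lower bound uses no complexity assumption. To our knowledge, neither a subcubic upper bound nor a superquadratic lower bound was known, even for monotone circuits.

The exponent arises as follows. We reduce the problem to fixed sequences of resolution steps on $n$ binary clauses. With about $\theta^3n^2$ steps, a chain of implications can be extended at its ends to length about $\theta^5$, and in the worst case no further. Joining chains of that length reliably costs about $n^3/\theta^{10}$ steps. The two costs agree at $\theta=n^{1/13}$.

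Section 2 fixes notation and tools. Section 3 proves the reduction and the two bounds. Sections 4 and 5 contain related work and concluding remarks.

## 2 Preliminaries

Throughout, $n$ is sufficiently large, logarithms are binary, and $\ell=\lceil\log n\rceil$. Clauses and terms are consistent sets of literals. An interpretation is identified with its set of true atoms. The *length* of a CNF theory is its number of literal occurrences. Circuits have fan-in two.

### 2.1 Forgetting and encodings

The models of $\mathsf{Forget}(\Sigma,X)$ are the interpretations that agree outside $X$ with a model of $\Sigma$. For CNF theories it is computed by resolving on each atom of $X$ in turn and dropping the clauses that mention that atom [3, Section 3.2].

Let $V\subseteq \mathit{Var}(\Sigma)$ and $q\notin V$. By [2, Theorem 2], the formula
$$\mathsf{WSC}(\Sigma,q,V)=\neg\,\mathsf{Forget}\big(\Sigma[q/\bot],\ \mathit{Var}(\Sigma)\setminus(V\cup\{q\})\big)$$
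is a weakest sufficient condition of $q$ on $V$ under $\Sigma$. We always mean this formula by the WSC.

A formula is *monotone* if every superset of a model is a model. A CNF theory $\Pi$ *encodes* a formula $\varphi$ over $V$ if $\varphi\equiv\mathsf{Forget}(\Pi,\mathit{Var}(\Pi)\setminus V)$.

### 2.2 Krom and q-Horn theories

A *Krom* theory consists here of clauses with one or two literals. Its *implication digraph* has the literals as vertices. A clause $u\lor v$ contributes the edges $(\neg u,v)$ and $(\neg v,u)$, where $u=v$ for a unit clause. The theory is unsatisfiable iff some atom and its negation reach each other [4].

A CNF theory is *q-Horn* iff its literals have weights in $\{0,\frac12,1\}$ such that complementary literals have total weight 1 and every clause has total weight at most 1 [5, 6]. It is *ren-Horn* iff the weight $\frac12$ can be avoided.

Fix such weights. The *forced* literals are defined inductively: a literal of weight 1 is forced if it lies in a clause whose other literals are complements of forced literals. A clause with no literal of weight 1 is *active* if its literals of weight 0 are all complements of forced literals. The *Krom part* of a clause consists of its literals of weight $\frac12$; it may be empty.

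**Lemma 1** ([5]). *A q-Horn theory is satisfiable iff the Krom parts of its active clauses are jointly satisfiable.*

**Proof:** These Krom parts follow from the theory. Conversely, any model of them extends to a model of the theory by making true exactly those literals of weight 1 that are forced. ∎

**Example 1.** The theory $\{\neg a\lor b\lor q,\ \neg b\lor c\lor q,\ \neg c\lor a\lor q\}$ is ren-Horn. Its WSC on $\{a,b,c\}$ is $(a\lor b\lor c)\land(\neg a\lor\neg b\lor\neg c)$. Resolution derives both clauses from any encoding, since they are prime implicates. Resolution preserves the weight bound, but the two weights sum to 3. Hence no encoding is q-Horn. □

### 2.3 Probabilistic tools

The first tool is the spread lemma of Alweiss, Lovett, Wu and Zhang, as sharpened by Rao and Tao.

**Lemma 2** ([7, Theorem 3]). *There is a constant $C_0\ge1$ with the following property. Let $0<\varepsilon\le\frac12$ and $r\ge C_0\log(k/\varepsilon)$. Suppose a family has more than $r^k$ sets, all of size $k\ge1$, and each nonempty set $X$ lies in at most $r^{k-|X|}$ of them. Then a uniformly random subset of the ground set contains a member of the family with probability greater than $1-\varepsilon$.*

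The reference assumes $k\ge2$, and the case $k=1$ is immediate. The second tool is the conditional form of the Lovász local lemma.

**Lemma 3** ([8]). *Consider finitely many bad events determined by independent bits. Write $B\sim A$ if the bad event $B\ne A$ shares a bit with $A$. Suppose numbers $x_B\in[0,1)$ satisfy $\Pr[B]\le x_B\prod_{B'\sim B}(1-x_{B'})$ for all bad $B$. Then the bad events can all be avoided, and every event $A$ satisfies*
$$\Pr[A\mid\text{no bad event}]\le\Pr[A]\prod_{B\sim A}(1-x_B)^{-1}.$$

**Lemma 4.** *Let $1\le r\le m\le n$, $t\le n^2$ and $0<\eta\le1$. An $m$-element set has subsets $A_1,\dots,A_t$, each of size $O(m\ell/(\eta r))$, such that every $r$-element subset is disjoint from at most $\eta r$ of them.*

**Proof:** Put each element in each $A_i$ independently with probability $\min(1,C\ell/(\eta r))$, for a large constant $C$. The size bounds hold with high probability by Chernoff's bound. Let $k=\lfloor\eta r\rfloor+1$. A given $r$-set is disjoint from $k$ given sets with probability at most $e^{-C\ell k/\eta}$. There are at most $n^rt^k\le n^{3k/\eta}$ such choices, so a union bound finishes the proof. ∎

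## 3 Encoding Weakest Sufficient Conditions

We first relate encodings to fixed sequences of resolution steps. We then construct short sequences and show that they are nearly optimal.

### 3.1 Basic properties

**Definition 1.** A *schedule* for a digraph $G$ is a sequence of triples of vertices, called *steps*. It is executed on a subgraph $H$ as follows. Initially the edges of $H$ and all pairs $(u,u)$ are *known*. The step $(u,v,w)$ makes $(u,w)$ known if $(u,v)$ and $(v,w)$ are known.

Let $\Gamma$ be a Krom theory. A schedule for its implication digraph *refutes* $Z\subseteq\Gamma$ if, executed on the edges of $Z$, it makes both $(p,\neg p)$ and $(\neg p,p)$ known for some atom $p$. It is *complete for* $\Gamma$ if it refutes every unsatisfiable $Z\subseteq\Gamma$.

To *saturate* a vertex set $S$ is to perform, for each $v\in S$ in turn, all steps $(u,v,w)$ with $u,w\in S$. This is Warshall's algorithm. In $|S|^3$ steps it closes the known pairs inside $S$ under transitivity.

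**Proposition 1.** *Suppose every Krom theory with at most $2N$ clauses has a complete schedule of length at most $s$. Then every monotone WSC of a q-Horn theory $\Sigma$ of length $N$ has a monotone circuit and a ren-Horn encoding, both of size $O(N^2+s)$. If $\Sigma$ is ren-Horn, then $O(N^2)$ suffices.*

**Proof:** By monotonicity, $I\subseteq V$ is a model of the WSC iff $\Sigma[q/\bot]\cup I$ is unsatisfiable, where $I$ is read as a set of unit clauses. This theory is q-Horn with the weights of $\Sigma$. Its active clauses are computed from $I$ by at most $N$ rounds of forward chaining, each using $O(N)$ monotone gates.

If $\Sigma$ is ren-Horn, all Krom parts are empty, and Lemma 1 finishes the circuit. Otherwise we also simulate a complete schedule for the nonempty Krom parts of $\Sigma[q/\bot]\cup V$, with two gates per step.

To obtain an encoding, introduce an atom for each gate. Assert the output, and assert $g\supset g_1\land g_2$ or $g\supset g_1\lor g_2$ for each gate $g$, according to its type. Every resulting clause has at most one negative literal, so the encoding is ren-Horn. ∎

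For the converse, let $\Gamma$ be a set of two-literal clauses over $n$ atoms. Obtain $\Gamma^b$ by replacing each atom with $b$ copies, and each clause with its $b^2$ copies. Take fresh atoms $q$ and $z_c$ for $c\in\Gamma^b$, and put
$$\Sigma_\Gamma=\{\neg z_c\lor c\lor q\mid c\in\Gamma^b\},\qquad V=\{z_c\mid c\in\Gamma^b\}.$$
This theory is q-Horn: give $\neg z_c$ and $q$ weight 0, and the copied atoms weight $\frac12$. Identify subsets of $V$ with subsets of $\Gamma^b$. The models of $U_\Gamma=\mathsf{WSC}(\Sigma_\Gamma,q,V)$ are exactly the unsatisfiable subsets of $\Gamma^b$.

We fix
$$w=8\ell,\qquad \varepsilon=n^{-2w-7},\qquad r=\lceil C_0\log(w/\varepsilon)\rceil,\qquad b=C_1r=O(\ell^2),$$
where $C_1$ is a large integer constant. Below, $y$ is a uniformly random interpretation of the copied atoms, and $Z_y$ is the set of clauses of $\Gamma^b$ that it satisfies.

**Lemma 5.** *Suppose $U_\Gamma$ has a q-Horn encoding $\Pi$ of length $M\ge1$. Then there is a definite Horn program with $O(M)$ rules, bodies of size at most two, input atoms $\bar z_c$ that are never heads, and a goal atom, with the following properties. Say that it accepts $Z\subseteq\Gamma^b$ if it derives the goal from $\{\bar z_c\mid c\notin Z\}$.*

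*(i) It accepts only satisfiable sets.*

*(ii) It accepts $Z_y$ with probability at least $1/M$.*

**Proof:** Since $U_\Gamma$ is monotone, $Z$ is satisfiable iff $\Pi\cup\{\neg z_c\mid c\notin Z\}$ is unsatisfiable. Atoms $z_c$ outside $\Pi$ can be ignored. The forced literals and active clauses of this theory are defined by Horn rules of total length $O(M)$, where $\bar z_c$ signals the presence of the unit clause $\neg z_c$.

Derive the goal if an active clause has an empty Krom part. In addition, fix one atom $p$ of weight $\frac12$, if there is one. With $O(M)$ further rules, compute the literals reachable from $p$ and from $\neg p$ through active Krom parts, and derive the goal if the two reach each other.

Lemma 1 gives (i). It also shows that every $Z_y$ is accepted for some choice of $p$, so one choice gives (ii). Long bodies are split using fresh atoms. ∎

For the rest of this subsection, a *term* has at most $w$ literals over the copied atoms. There are at most $n^{2w}$ terms. Write $y\models F$ if $y$ satisfies some member of a family $F$ of terms. Following the approximation method [9, 10, 11], call $F$ *closed* if it contains every term $\alpha$ with
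$$\Pr[\,y\not\models F\mid y\models\alpha\,]\le\varepsilon .$$
A closed family contains all terms extending its members, and intersections of closed families are closed. The closure $\mathrm{cl}(F)$ is obtained by adding violating terms one at a time. Each addition increases $\Pr[y\models F]$ by at most $\varepsilon$, so
$$\Pr[\,y\models\mathrm{cl}(F)\text{ and }y\not\models F\,]\le n^{-7}.\tag{1}$$

Pick one copy of each atom, independently and uniformly. A term *survives* if all its atoms are picked.

**Lemma 6.** *Let $F^0\supseteq F^1\supseteq\cdots$ be closed families, where $F^0$ contains all terms. Let $\mathcal M$ consist of the terms that are minimal in some $F^t$.*

*(i) For every term $\beta$, at most $(4r)^j$ members of $\mathcal M$ contain $\beta$ and have size $|\beta|+j$.*

*(ii) The sum $Y$ of $2^{|\alpha|}$ over the surviving $\alpha\in\mathcal M$ satisfies $\mathbb E[Y^4]\le16$.*

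**Proof:** (i) Call a member of a family *$\beta$-minimal* if it is minimal among the members containing $\beta$. We first show that a closed family $F$ has at most $(2r)^j$ such members of size $|\beta|+j$.

Suppose it has more, and delete $\beta$ from each. By averaging, some interpretation $\sigma$ satisfies more than $r^j$ of the remainders. Identify these with their sets of atoms. Choose a maximal set $X$ lying in more than $r^{j-|X|}$ of them. Then $|X|<j$, and the sets containing $X$ satisfy the hypothesis of Lemma 2 once $X$ is removed. Apply that lemma to the set of atoms on which $y$ agrees with $\sigma$. It shows that $F$ contains $\beta\cup\sigma|_X$, which contradicts $\beta$-minimality.

Now let $m_j$ count the terms of size $|\beta|+j$ that are $\beta$-minimal at some time, so $m_0=1$. Suppose $\alpha\ne\beta$ first becomes $\beta$-minimal in $F^t$. Then $\alpha$ properly contains a $\beta$-minimal member $\alpha'$ of $F^{t-1}$ that is absent from $F^t$. The term $\alpha'$ determines $t$, and $\alpha$ is $\alpha'$-minimal in $F^t$. Hence $m_j\le\sum_{i<j}m_i(2r)^{j-i}$, which gives $m_j\le(4r)^j$.

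(ii) For $\lambda\ge1$ put
$$\Phi_k(\lambda)=\sum_{\alpha_1,\dots,\alpha_k\in\mathcal M}\lambda^{|\alpha_1|+\dots+|\alpha_k|}\;b^{-|\mathit{Var}(\alpha_1)\cup\dots\cup \mathit{Var}(\alpha_k)|}.$$
Fix a set $X$ of atoms and group terms by their restriction to $X$. If $b\ge8r\lambda$, then (i) gives
$$\sum_{\alpha\in\mathcal M}\lambda^{|\alpha|}b^{-|\mathit{Var}(\alpha)\setminus X|}\le(1+2\lambda)^{|X|}\sum_{j\ge0}(4r\lambda/b)^j\le2(3\lambda)^{|X|}.$$
Thus $\Phi_k(\lambda)\le2\Phi_{k-1}(3\lambda^2)$. For large $C_1$, four applications give $\mathbb E[Y^4]\le\Phi_4(2)\le16$. ∎

**Proposition 2.** *If $U_\Gamma$ has a q-Horn encoding of length $M$, where $1\le M\le n^3$, then $\Gamma$ has a complete schedule of length $O(M)$.*

**Proof:** Take the program of Lemma 5. We attach a closed family $F_g$ to each of its atoms $g$. An input $\bar z_c$ receives the terms that contain a literal of $c$; this family is closed because $\varepsilon<\frac14$. Every other atom starts with all terms. As long as some rule $g\leftarrow B$ allows a proper decrease, perform the *update*
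$$F_g:=F_g\cap\mathrm{cl}\Big(\bigcup_{h\in B}F_h\Big).$$

Consider the final families. By (1) and Lemma 5(ii), there is a $y$ such that $Z_y$ is accepted and, for every rule, $y$ satisfies the displayed closure only if it satisfies the union. Induction on derivations shows that $y\not\models F_g$ for every atom $g$ derived for $Z_y$. So the final family of the goal does not contain the empty term.

*Choosing the copies.* Let $\mathcal M_g$ and $Y_g$ be given by Lemma 6 for the successive values of $F_g$, preceded for inputs by the family of all terms. We can pick the copies so that:

- (a) no member of any $\mathcal M_g$ of size greater than $w/2$ survives;
- (b) no nonempty member of $\mathcal M_{\rm goal}$ survives;
- (c) the sum of $(Y_g+\sum_{h\in B}Y_h)^4$ over all rules $g\leftarrow B$ is $O(M)$.

Indeed, by Lemma 6(i), condition (a) fails with probability $O(n^32^{-w/2})=o(1)$, and (b) fails with probability at most $\sum_{j\ge1}(4r/b)^j\le\frac14$. By Lemma 6(ii) and Markov's inequality, (c) fails with probability at most $\frac14$.

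Identify the picked copies with the atoms of $\Gamma$. Let $S_g$ be the set of atoms in surviving members of $\mathcal M_g$, so $|S_g|\le Y_g$. Let $\psi_g$ be the disjunction of the surviving minimal members of the current $F_g$. It is a formula over $S_g$, and it is entailed by every surviving member of $F_g$. By (b), $S_{\rm goal}=\emptyset$, and at the end $\psi_{\rm goal}=\bot$.

*The schedule.* Go through the updates in order. Whenever an update by $g\leftarrow B$ removes a surviving term, saturate the literals over $S=S_g\cup\bigcup_{h\in B}S_h$. Such an update removes a surviving minimal term, so it happens at most $Y_g$ times for $g$. By (c), the schedule has length $O(M)$.

*Completeness.* Suppose an unsatisfiable $Z\subseteq\Gamma$ is not refuted. View $Z$ as a subset of $\Gamma^b$ on the picked copies. Let $\mathcal U$ be the set of program atoms not derived from $\{\bar z_c\mid c\notin Z\}$. It contains the goal. We show that at all times, for every $g\in\mathcal U$, the known implications over $S_g$ entail $\psi_g$.

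Initially $\psi_g$ is $\top$ or a clause of $Z$. Consider an update by $g\leftarrow B$ that changes $\psi_g$, where $g\in\mathcal U$. Some $h\in B$ lies in $\mathcal U$. A model of the old $\psi_g\land\psi_h$ satisfies a surviving minimal term of each family. By (a), their union is a term. It lies in both families, and hence in the new $F_g$. So the known implications over $S$ entail the new $\psi_g$.

After saturation, these implications are closed under transitivity and contraposition. Since $Z$ is not refuted, they are, as clauses, closed under resolution. Those over $S_g$ therefore form the result of forgetting $S\setminus S_g$ from them, and so entail $\psi_g$.

At the end, the empty theory entails $\psi_{\rm goal}=\bot$, a contradiction. ∎

### 3.2 A resolution-based schedule

Let $G$ have $n$ vertices and at most $n$ edges. Let $\theta$ be the power of two with $n^{1/13}\le\theta<2n^{1/13}$.

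A *push* of radius $\lambda$ at a vertex $u$ consists of $\lambda$ rounds. Each round performs $(u,v,w)$ and $(v,w,u)$ for every edge $(v,w)$. So a push has at most $2\lambda n$ steps. A *sweep* is a push at every vertex.

Apply Lemma 4 twice with $\eta=\ell^{-2}$. For $1\le\pi\le800\theta^2$ and $1\le s\le2\theta$ we obtain vertex sets as follows.

- The sets $A_{\pi,s}$ have size $\tilde O(n/\theta)$. Every set of $\theta$ vertices is disjoint from at most $\theta/\ell^2$ of them, counted over all pairs $(\pi,s)$.
- The sets $D_\pi$ have size $\tilde O(n/\theta^2)$. Every set of $\theta^2$ vertices is disjoint from at most $\theta^2/\ell^2$ of them.

Write $\langle s\rangle$ for the largest power of two dividing $s$.

> **Algorithm 1: one run.** For each *phase* $\pi=1,\dots,800\theta^2$:
> 1. Perform two sweeps of radius $2\theta$.
> 2. For each *slot* $s=1,\dots,2\theta$, push with radius $25\theta\langle s\rangle$ at all vertices of $A_{\pi,s}$, and then do so a second time.
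> 3. Push with radius $2\theta^3$ at all vertices of $D_\pi$.

Since $\sum_{s\le2\theta}\langle s\rangle=O(\theta\ell)$, a phase has $\tilde O(\theta n^2)$ steps. A run has $\tilde O(\theta^3n^2)$ steps.

Fix a subgraph $H$ and two simple paths in it, a *left* path $u_{x^*}\to\dots\to u_0$ and a *right* path $v_0\to\dots\to v_{y^*}$. Call the point $(x,y)$ known if $(u_x,v_y)$ is known. If $(x,y)$ is known, a push of radius $\lambda$ at $u_x$ makes $(x,y')$ known for $y\le y'\le y+\lambda$. A push at $v_y$ advances $x$ in the same way.

On either path, *window* $i$ consists of the vertices with indices in $[i\theta,(i+1)\theta)$. *Block* $X$ consists of the windows with numbers in $[X\theta,(X+1)\theta)$. The *cell* $(X,Y)$ is *reached* if some known point lies in left block $X$ and right block $Y$.

Block $X$ is *clean* in phase $\pi$ if there are at most $\theta/(20\ell)$ pairs $(i,s)$ such that window $i$ lies in blocks $X,\dots,X+3$ and is disjoint from $A_{\pi,s}$. Otherwise it is *dirty*. These four blocks contain $4\theta$ windows, so each block is dirty in at most $80\theta/\ell$ phases.

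In the next two lemmas we assume that both paths contain three full blocks beyond every cell in the statement. Both lemmas also hold with left and right exchanged.

**Lemma 7.** *Suppose $(X,Y)$ is reached before phase $\pi$, and left block $X$ or right block $Y$ is clean in that phase. Then $(X+2,Y+2)$ is reached after the phase. If left block $X+2$ meets $D_\pi$, then so is $(X+2,Y+2+J)$ for every $0\le J\le\theta$.*

**Proof:** Let $X'-X$ and $Y'-Y$ lie in $\{2,3\}$. We show that after line 2 there is a monotone lattice path of known points from cell $(X,Y)$ to cell $(X',Y')$. This gives the first claim. For the second, a lattice path to $(X+3,Y+2)$ passes through every $x$ in left block $X+2$, and line 3 does the rest. The statement about lattice paths is symmetric, so assume that left block $X$ is clean.

After line 1, all points in some pair of windows $(i_0,j_0)$ are known, where $X\theta<i_0\le(X+1)\theta$ and $Y\theta<j_0\le(Y+1)\theta$. Put $m=\lceil(Y'\theta-j_0)/3\rceil$. Then $\theta/3\le m\le\theta$, and right window $j_0+3m$ lies in block $Y'$.

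*Choosing a delay.* Say that slot $s$ *blocks* a left window in blocks $X,\dots,X+3$ if the window is disjoint from $A_{\pi,s}$. Let $\kappa(s)$ be the number of windows it blocks.

Choose $d$ uniformly from $\{1,\dots,\theta\}$. Call $t\in\{1,\dots,m\}$ a *hit* if right window $j_0+3t$ meets $A_{\pi,d+t}$. Let $c(t)$ be $\kappa(d+t)$, increased by one if $t$ is not a hit. Then
$$\mathbb E[c(t)]\le\frac1{20\ell}+\frac1{\ell^2}\le\frac1{10\ell}.$$
For each $j$, the sum of $c(t)$ over $t\le\min(2^j,m)$ exceeds $2^j/4$ with probability at most $0.4/\ell$. At most $\ell$ values of $j$ matter. Hence we can fix $d$ such that $m$ is a hit and
$$\sum_{t\le\tau}c(t)\le\tau/2\qquad(1\le\tau\le m).\tag{2}$$

Let $t_1<\dots<t_k=m$ be the hits, and put $t_0=0$. By (2), $\theta/6\le k\le\theta$. For $0\le h<k$, choose a slot $s_h\in(d+t_h,\,d+t_{h+1}]$ with $\langle s_h\rangle>(t_{h+1}-t_h)/2$. There are $t_{h+1}-h-1$ non-hits up to $t_{h+1}$. So (2) and integrality give
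$$\kappa(s_0)+\dots+\kappa(s_h)\le h.\tag{3}$$

*Advancing both ends.* Choose $y_h$ in right window $j_0+3t_h$, with $v_{y_h}\in A_{\pi,d+t_h}$ when $h\ge1$. Put $Z_0=\{i_0\}$ and
$$Z_{h+1}=\{\,i+e\mid i\in Z_h\text{ is not blocked by }s_h,\ 1\le e\le24\,\}.$$
We claim that after slot $d+t_h$, the point $(x,y_h)$ is known for every $x$ in every window of $Z_h$ that lies in blocks $X,\dots,X+3$. For the induction step, an unblocked window $i\in Z_h$ contains some $u_x\in A_{\pi,s_h}$. Its push makes $(x,y_{h+1})$ known, because $y_{h+1}-y_h<4\theta(t_{h+1}-t_h)<8\theta\langle s_h\rangle$. The second push at $v_{y_{h+1}}$ in slot $d+t_{h+1}$ then covers windows $i+1,\dots,i+24$.

If $|Z_h|>\kappa(s_h)$, then $|Z_{h+1}|\ge|Z_h|-\kappa(s_h)+23$. By (3) and induction, this condition always holds. So $Z_k$ omits at most $k-1<\theta$ integers of $[i_0+k,\,i_0+24k]$. This interval contains all $\theta$ windows of block $X'$, and hence $Z_k$ contains one of them. Each push fills in the intermediate points, which gives the lattice path. ∎

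**Lemma 8.** *Let $1\le B\le\theta^3$, $k=\lceil200B/\theta\rceil$ and $0\le J\le100B$. Choose $(X,Y)$ uniformly from a square of $B\times B$ cells. With probability $1-O(\ell^{-2})$ the following holds: whenever $(X,Y)$ is reached before a run, $(X+2k,Y+2k+J)$ is reached after it.*

**Proof:** Since $k\le B$, only $O(B)$ blocks of each path are involved. On average over the phases, $O(B/(\theta\ell))$ of these are dirty on the left, $O(B/(\theta\ell))$ are dirty on the right, and $O(B/\ell^2)$ left blocks are disjoint from $D_\pi$. By Markov's inequality, in at least a quarter of the phases all three counts are at most four times their averages. Since $k\le200\theta^2$, we can fix $k$ such phases $\pi_0<\dots<\pi_{k-1}$, independently of $(X,Y)$.

Call $h$ *available* if left block $X+2h+2$ meets $D_{\pi_h}$. Let $J_h$ be the minimum of $J$ and $\theta$ times the number of available indices below $h$. We plan to enter phase $\pi_h$ at the cell $(X+2h,\,Y+2h+J_h)$.

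The number $J_h$ depends only on $X$. Conditioning on $X$ shows that both blocks of this cell are dirty in phase $\pi_h$ with probability $O((\theta\ell)^{-2})$. Summed over $h$, this is $O(\ell^{-2})$. Outside these events, Lemma 7 carries out the plan.

The expected number of unavailable indices is $O(k/\ell^2)$. So with probability $1-O(\ell^{-2})$ at least $k/2$ indices are available. Then $J_k=J$, because $k\theta/2\ge100B$. ∎

Let $\mathcal S$ be the schedule consisting of $4\ell$ runs followed by two sweeps of radius $60\theta^2$.

**Lemma 9.** *Suppose $x^*,y^*\le\theta^5$, $x^*\le3y^*+1$ and $y^*\le3x^*+1$. If $(0,0)$ is known before $\mathcal S$, then $(x^*,y^*)$ is known after it.*

**Proof:** Put $X^*=\lfloor x^*/\theta^2\rfloor-4$ and $Y^*=\lfloor y^*/\theta^2\rfloor-4$. If either is less than 13, the final sweeps suffice. Otherwise there is an integer $p\ge0$ with $13\cdot2^p\le X^*,Y^*\le100\cdot2^p$. It is enough to reach $(X^*,Y^*)$ before the sweeps.

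Let $k_j=\lceil200\cdot2^j/\theta\rceil\le2^j$. A *stage of level $j$* applies Lemma 8 and its mirror image with $B=2^j$. It takes two runs and moves the cell by $(4k_j+J,\,4k_j+J')$, for chosen $0\le J,J'\le100\cdot2^j$.

Choose independent uniform bits $e_j,e'_j$ for $j<p$. Starting from cell $(0,0)$, plan the following stages:

- levels $j=0,\dots,p-1$, with $(J,J')=2^j(e_j,e'_j)$;
- one stage of level $p$;
- levels $j=p-1,\dots,0$, with $(J,J')=2^j(1-e_j,1-e'_j)$.

Apart from $J$ and $J'$ in the middle stage, each coordinate moves by $2^p-1+8\sum_{j<p}k_j+4k_p\le13\cdot2^p$, whatever the bits are. So we can fix the middle stage so that every plan ends at $(X^*,Y^*)$.

Consider a run in a stage of level $j$, and condition on the bits with index at least $j$. The displacement is then fixed, and the starting cell is uniform in a square of side $2^j$. By Lemma 8, the plan fails with total probability $O(1/\ell)<1$. Hence some plan succeeds. ∎

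**Theorem 1.** *Every digraph with at most $n$ vertices and at most $n$ edges has a schedule of length $\tilde O(n^{29/13})$ that, on every subgraph $H$, makes known all pairs joined by a directed path in $H$.*

**Proof:** Add isolated vertices so that there are $n$, and put $r=\theta^5/8$. Lemma 4 gives vertex sets $C_1,\dots,C_r$ of size $\tilde O(n/r)$ such that every set of $r$ vertices is disjoint from at most $r/12$ of them. It also gives sets $N_1,\dots,N_r\subseteq\{1,\dots,r\}$ of size $O(\ell)$ such that every set of $r/2$ indices is disjoint from at most $r/12$ of them.

A *joining round* saturates $C_g\cup C_h$ for all $g$ and all $h\in N_g$. The schedule consists of $\mathcal S$, then $\ell$ joining rounds, then $\mathcal S$ again. Its length is
$$\tilde O\big(\theta^3n^2+r(n/r)^3\big)=\tilde O\big(\theta^3n^2+n^3/\theta^{10}\big)=\tilde O(n^{29/13}).$$

The first $\mathcal S$ handles every simple path with at most $\theta^5$ edges: split the path at a middle vertex and apply Lemma 9. Cut a longer simple path into *segments* of $r$ vertices and a shorter remainder. For $i<j$, call $g$ *good for $(i,j)$* if $C_g$ meets segments $i$ and $j$, and all pairs from its part in segment $i$ to its part in segment $j$ are known.

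We claim that after $t$ joining rounds, all but $r/4$ indices are good for $(i,j)$ whenever $j-i\le4\cdot2^t$. For $j-i\le4$ this follows from the first $\mathcal S$. Otherwise choose $m$ with $i+1<m<j-2$ such that both $(i+1,m)$ and $(m+1,j-1)$ have difference at most $(j-i)/2$. By induction, at least $r/2$ indices $h$ are good for both before round $t$.

For all but $r/4$ indices $g$, the set $N_g$ contains such an $h$, and $C_g$ meets segments $i$ and $j$. Any vertex of $C_g$ in segment $i$ is then linked to any vertex of $C_g$ in segment $j$ by known pairs, through vertices of $C_h$ in segments $i+1$, $m$, $m+1$ and $j-1$. Saturation makes $g$ good, which proves the claim.

In particular, some pair from the second segment to the second-to-last segment becomes known. The remaining left and right paths have lengths in $[r,3r)$. The final $\mathcal S$ completes the path by Lemma 9. ∎

### 3.3 Lower bound

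Let $n=2^\ell$, and take the binary strings of length $\ell$ as atoms. Let $\Gamma_n$ contain all four two-literal clauses on distinct atoms $u,v$ whenever the last $\ell-1$ bits of $u$ are the first $\ell-1$ bits of $v$. These pairs are the edges of the de Bruijn graph, so $|\Gamma_n|\le8n$.

**Theorem 2.** *Every complete schedule for $\Gamma_n$ has length $\Omega(n^{29/13}/\ell^{27})$.*

For the proof, put
$$\theta=\lfloor n^{1/13}/\ell^9\rfloor,\qquad W=\theta^3\ell^{47},\qquad L=100\theta^2W.$$
Fix a schedule with $\theta^3n^2$ steps; a shorter one can be padded. We construct an unsatisfiable cycle of $L$ atoms that it does not refute.

#### 3.3.1 Choosing the cycle

Divide the schedule into *epochs* $1,\dots,\theta^2$ of $\theta n^2$ steps each. For an interval $E$ of steps, the *load* $w_E(v)$ of an atom $v$ is the number of steps in $E$ that mention $v$, divided by $n$. The average load is at most $3|E|/n^2$.

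Take a uniformly random cyclic string of $L$ bits. Let $p_i$ be the atom formed by the $\ell$ bits starting at position $i$, for $i\in\mathbb Z$ read modulo $L$. An *arc* is an interval of between $\ell^3$ and $W$ positions. For an arc $I$, write $w_E(I)=\sum_{i\in I}w_E(p_i)$.

*Zone* $z$ is the arc $[zW,(z+1)W)$. It is *quiet* in epoch $j$ if $z\equiv\pm j\pmod{\theta^2}$. Thus each zone is quiet in at most two epochs, and the quiet zones travel around the cycle in both directions.

The bad events are the following.

- **(B1)** Two given distinct positions carry the same atom. This has probability $1/n$, even if their bits overlap.
- **(B2)** Three given positions, at pairwise cyclic distance at least $\ell$, carry the three atoms of some step. This has probability at most $6\theta^3/n$.
- **(B3)** The atom at a given position has load greater than $\theta^3\ell^{14}$ in the whole schedule, or greater than $\theta\ell^{14}$ in an epoch in which its zone is quiet. This has probability at most $9\ell^{-14}$.

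The bad events involving any one position have total probability at most
$$L/n+3L^2\theta^3/n+9\ell^{-14}\le\ell^{-13}.$$
So Lemma 3 applies with $x_B=2\Pr[B]$. Let $\mu$ be the distribution conditioned on avoiding all bad events. Suppose an event $A$ depends only on the atoms at a set $P$ of positions, and at most $m$ positions are at distance less than $\ell$ from $P$. Then Lemma 3 gives
$$\mu(A)\le\exp(4m\ell^{-13})\Pr[A].\tag{4}$$

A *track* is a sequence of pairs of integers, whose coordinates are called its two *ends*, together with a strictly increasing sequence of steps, one for each pair. We require three things:

- each step mentions the atoms at both ends of its pair;
- consecutive pairs differ in at most one end, and by less than $\ell$;
- the two ends always differ by at least $L/8$ and at most $L/2$.

A *part* is a consecutive subsequence of a track. An end *crosses* an arc in a part if it stays in the arc and goes from its first $\ell$ positions to its last $\ell$ positions, or conversely. An end that passes over an arc crosses it in some part. Hence an end that crosses no arc of length $\lambda$ stays inside an arc of length $\lambda$.

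**Lemma 10.** *Some string avoids all bad events and has the following properties for every interval $E$ of steps.*

*(i) For every arc $I$ and integer $1\le K\le n$,*
$$\sum_{i\in I}\min(w_E(p_i),K)\le\ell\,|I|\,|E|/n^2+\ell^3K.$$

*(ii) Let $I,J$ be arcs with $|J|\le\ell^{11}|I|$. If one end of a track within $E$ crosses $I$ while the other stays in $J$, then $w_E(J)\ge|I|/\ell^3$.*

**Proof:** There are $n^{O(1)}$ choices of $E,I,J,K$. It suffices to show that each fails with $\mu$-probability $n^{-\omega(1)}$.

(i) Split $I$ into its $\ell$ residue classes modulo $\ell$, and let $X$ be the sum over one class. Before conditioning, its summands are independent and lie in $[0,K]$. Its mean is at most $a=6|I||E|/(\ell n^2)$.

Expand $X^\ell$, choosing the indices in order. The new indices contribute at most $a$ to each factor, and the repeated ones at most $\ell K$. So $\mathbb E[X^\ell]\le(a+\ell K)^\ell$. Each product in the expansion depends on at most $\ell$ positions, so by (4) conditioning increases this moment by a factor of at most 2. Therefore $X>(\ell/6)(a+\ell K)$ has $\mu$-probability at most $2(6/\ell)^\ell$. Summing over the classes gives (i).

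(ii) Since $W=o(L)$, we need only consider arcs $I,J$ whose atoms use disjoint bits. List in order the atoms of those steps of $E$ that mention an atom at a position of $J$. This list $\Lambda$ depends only on the atoms in $J$. If $w_E(J)<|I|/\ell^3$, then $|\Lambda|\le3n|I|/\ell^3$.

Cut $I$ into pieces of length $\ell$ in the direction of crossing, and let $k=\lfloor|I|/(2\ell)\rfloor$. The first visits to pieces $1,3,\dots,2k-1$ give $k$ positions with disjoint bits whose atoms form a subsequence of $\Lambda$. There are at most $2\ell^k$ choices of direction and positions. So the event that $w_E(J)<|I|/\ell^3$ and such a subsequence exists has probability at most
$$2\ell^k\left(\frac{3en|I|}{k\ell^3}\right)^kn^{-k}\le2(25/\ell)^k.$$
By (4), conditioning multiplies this by at most $\exp(8|I|/\ell^2)\le e^k$. Since $k\ge\ell^2/3$, the result is $n^{-\omega(1)}$. ∎

#### 3.3.2 Quiet zones are barriers

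Fix a string given by Lemma 10.

**Lemma 11.** *No end of a track crosses a zone during an epoch in which that zone is quiet.*

**Proof:** Suppose the second end does so, and restrict attention to that part of the track. Divide the epoch into at most $2\theta\ell^{16}$ intervals of at most $n^2/\ell^{16}$ steps. Put $\lambda=\theta\ell^{25}$. We first show that within one such interval $E$, the first end crosses no arc $I$ of length $\lambda$.

Suppose it does. Lemma 10(i) with $K=\lambda$ gives $\sum_{i\in I}\min(w_E(p_i),\lambda)\le2\ell^3\lambda$. So at most $2\ell^3$ positions of $I$ have load at least $\lambda$. Cut $I$ into $\ell^4$ equal arcs. Choose one, $I'$, that has no such position and is neither the first nor the last. Then $w_E(I')\le2\ell^3\lambda$.

Consider a part in which the first end crosses $I'$. By Lemma 10(ii), the second end crosses no arc of length $\ell^7\lambda$ in this part. It therefore stays in an arc $J$ of that length, which we may take inside the quiet zone. Since (B3) is avoided, Lemma 10(i) with $K=\theta\ell^{14}$ gives
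$$w_E(J)\le\lambda/\ell^8+\theta\ell^{17}=2\lambda/\ell^8<|I'|/\ell^3.$$
As $|J|=\ell^{11}|I'|$, this contradicts Lemma 10(ii).

Consequently, while the second end crosses the zone, the first end has range at most $2\theta\ell^{16}(\lambda+\ell)$. It stays in an arc $J'$ of length $\theta^2\ell^{42}$. Apply Lemma 10(i) to the whole epoch with $K=\theta^3\ell^{14}$, again using (B3). The load of $J'$ is at most
$$\theta^3\ell^{43}+\theta^3\ell^{17}<W/\ell^3.$$
By Lemma 10(ii), the second end cannot cross the zone. ∎

**Proof of Theorem 2:** Define literals $u_i$ for $i\in\mathbb Z$ by $u_i=p_i$ for $0\le i<L$ and $u_{i+L}=\neg u_i$. Let $Z\subseteq\Gamma_n$ express all equivalences $u_i\leftrightarrow u_{i+1}$. It is unsatisfiable. Suppose the schedule refutes it.

Call a pair of integers $(a,c)$ *derived* initially if its *span* $|a-c|$ is at most 1. It becomes derived at a step $(u_a,u_b,u_c)$ if $(a,b)$ and $(b,c)$ were derived earlier. Since (B1) is avoided, $u_i=u_j$ iff $i\equiv j\pmod{2L}$. Hence every known implication between literals of $Z$ comes from a derived pair. An implication from an atom to its negation requires span at least $L$.

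Take an earliest derived pair of span at least $L/4$. Its span is less than $L/2$. Trace its derivation backwards, always using the first step that derives the current pair. As long as the current span is at least $\ell$, one premise has span less than $\ell$, because (B2) is avoided. Pass to the other premise, which differs from the current pair in one end by less than $\ell$. Stop before the span falls below $L/8$. Read forwards, this is a track along which the span grows by at least $L/8-\ell$.

Suppose an end of this track starts in zone $z_0$. Let $z_1$ be the least multiple of $\theta^2$ with $z_1\ge z_0$. Zone $z_1+j$ is quiet in epoch $j$. By Lemma 11 and induction, the end is not beyond zone $z_1+j$ at any time up to the close of epoch $j$. The same argument applies in the other direction.

So each end moves by at most $(2\theta^2+1)W$, and the span grows by at most $(4\theta^2+2)W<L/8-\ell$. This is a contradiction. Hence a complete schedule has more than $\theta^3n^2=\Omega(n^{29/13}/\ell^{27})$ steps. ∎

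### 3.4 The size of encodings

**Theorem 3.**

*(i) If $\Sigma$ is a q-Horn theory of length $N$ and $\mathsf{WSC}(\Sigma,q,V)$ is monotone, then this WSC has a ren-Horn encoding and a monotone circuit, both of size $\tilde O(N^{29/13})$.*

*(ii) For every sufficiently large $N$ there are a q-Horn theory $\Sigma$ of length at most $N$, an atom $q$, and a set $V$ of atoms occurring only negatively, such that every q-Horn encoding and every monotone circuit for $\mathsf{WSC}(\Sigma,q,V)$ has size $\Omega(N^{29/13}/\log^{36}N)$.*

**Proof:** (i) Applied to an implication digraph, Theorem 1 gives a complete schedule. Now use Proposition 1.

(ii) The theory $\Sigma_{\Gamma_n}$ has length at most $32nb^2=O(n\ell^4)$. Choose a power of two $n=\Theta(N/\log^4N)$ for which this is at most $N$. By Proposition 2 and Theorem 2, every q-Horn encoding of $U_{\Gamma_n}$ has length $\Omega(n^{29/13}/\ell^{27})$, which implies the stated bound. A monotone circuit gives an encoding of proportional length, as in Proposition 1. ∎

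A WSC in the sense of [2] is determined only up to equivalence under $\Sigma$. This freedom does not affect (ii): making $q$ true satisfies $\Sigma_{\Gamma_n}$, so the theory places no constraint on $V$.

## 4 Related Work

### 4.1 Encodings and monotone circuits

Bessiere, Katsirelos, Narodytska and Walsh [12] derived lower bounds for CNF encodings from monotone circuit complexity. Kučera and Savický [13] showed that q-Horn theories have unit refutation complete encodings of polynomial size. Their result concerns the theory itself, while ours concerns the negation of a result of forgetting.

Proposition 2 combines two established techniques. Closed families come from the approximation method of Razborov [9] and of Alon and Boppana [10], in the probabilistic form used by Cavalar, Kumar and Rossman [11]. Copying atoms and picking one copy of each is the index construction of lifting theorems [14, 15, 16]. Those theorems transfer lower bounds on depth or width. Here we need to preserve the number and order of resolution steps.

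The rules in Lemma 5, with the roles of present and absent clauses exchanged and with all choices of $p$, show that the conditions in Theorem 3 have *cyclic* monotone circuits of size $O(N^2)$. Lower-bound methods that also apply to cyclic circuits, such as the cover method studied in [17], therefore cannot give Theorem 3(ii).

### 4.2 Non-adaptive path algorithms

Eppstein [18] proved that, on suitable digraphs with $n$ vertices and $m$ edges, a fixed sequence of single-source relaxations needs $\Omega(mn/\log n)$ steps. Lemma 10(ii) is a subsequence argument in the same spirit. Our schedules may also work at both ends of a path and join two long paths. Random sets that hit long paths were used for transitive closure by Ullman and Yannakakis [19]. In our setting one choice of sets must work for all subgraphs at once.

**Corollary 4.** *Consider fixed digraphs with at most $n$ vertices and at most $n$ edges, with one input for each edge. In the worst case over the digraph, each of the following sizes is $n^{29/13}$ up to polylogarithmic factors:*

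*(i) the least size of a monotone circuit for the transitive closure of the selected subgraph;*

*(ii) the least size of a constant-free $(\min,+)$ circuit for all finite distances between distinct vertices, under nonnegative edge weights.*

**Proof:** For the upper bounds, simulate the schedule of Theorem 1. In (ii), correctness follows by applying that theorem with $H$ a simple shortest path. For the lower bound in (i), take the implication digraph of the copied clauses in Theorem 3(ii). Its transitive closure decides unsatisfiability with linearly many extra gates. For (ii), give selected edges weight 0 and the others weight 1. Testing whether a value is zero turns $\min$ into $\lor$ and $+$ into $\land$. ∎

## 5 Concluding Remarks

We have determined, up to polylogarithmic factors, the worst-case cost of encoding a monotone weakest sufficient condition of a q-Horn theory inside the q-Horn fragment. Eliminating atoms one at a time can be improved from $N^3$ to $N^{29/13}$, and no q-Horn encoding does polynomially better in the worst case. The q-Horn fragment is thus strictly more expensive for this task than the Horn and ren-Horn fragments.

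The results are asymptotic, and we have not tried to optimize the logarithmic factors. The hard theories are explicit, but the schedule of Theorem 1 uses randomly chosen sets, and an explicit construction would be of interest. We also leave open the exponent for conditions that are q-Horn expressible without being monotone.
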